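# A Sharp Rank-Independent Conditioning Threshold for Traps in Combined Deflation and Alternating Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The CAPD algorithm of da Silva, Comon and de Almeida computes a column-wise orthogonal CP decomposition by alternating projections, and is known to converge locally. We ask how well conditioned the two non-orthogonal factors $B$ and $C$ must be to exclude spurious local maxima of its objective. Let $\delta=(\kappa^2-1)/(\kappa^2+1)$, where $\kappa$ is the condition number of a factor. We prove that $\delta_B+\delta_C\le 1$ suffices, at every rank and over both the real and the complex field. Under this condition, for every $B$ of full column rank and almost every $C$, randomly initialized CAPD recovers the decomposition with probability one. The bound is sharp: beyond any point of its boundary, CAPD fails with positive probability on an open set of factors of large rank. We also exclude spurious local maxima for certain overcomplete factors. Finally, when $B$ has full column rank, a change of unfolding gives almost sure recovery for almost every $C$, with no bound on the conditioning.

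*Keywords:* alternating projection, deflation, CP decomposition, spurious local maximum, condition number.

## 1. Introduction

Alternating projections can be used to search for a rank-1 matrix in a linear subspace $\mathcal M$. If $\mathcal N$ is the manifold of rank-1 matrices of unit norm, the iteration reads

$$X_k=\pi_{\mathcal M}(Z_k),\qquad Z_{k+1}\in\pi_{\mathcal N}(X_k),\qquad k=0,1,\dots \tag{1}$$

It never decreases the function $f(Z)=\|\pi_{\mathcal M}(Z)\|^2$, which equals 1 exactly on $\mathcal M\cap\mathcal N$.

In [1], da Silva, Comon and de Almeida combine (1) with deflation to decompose a three-way tensor with factors $A,B,C$, where $A$ is semi-unitary. They analyse the local convergence of this algorithm, called CAPD, using [2, 3]. They note that a bad starting point may cause it to stall, although their random initializations nearly always succeed. The same iteration is analysed locally in [4].

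Global information is available mainly for real symmetric problems, where $B=C$. In [5, 6], the spectral norm is maximized over the unit sphere of $\mathcal M$ under near-orthonormality or frame conditions. The subspace power method [7] maximizes the symmetric version of $f$. The closest result to ours is [8, Theorem 7]. For a noiseless subspace of matrices and unit columns, it excludes spurious local maxima when $\|B\|_2^2\le 61/60$. The extension to non-symmetric tensors in [9] proves global convergence to critical points, which need not be components.

In this paper, we determine how much ill-conditioning of $B$ and $C$ can be tolerated uniformly in the rank. The answer is

$$\delta_B+\delta_C\le 1, \tag{2}$$

which for finite condition numbers means $(\kappa(B)^2-1)(\kappa(C)^2-1)\le4$. Thus one factor can compensate for the other. For equally conditioned factors, (2) becomes $\delta\le1/2$. The same constant appears, for a different objective, in the sharp restricted isometry bound for rank-1 matrix sensing [10].

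Section 2 recalls CAPD and describes the critical points of $f$. Section 3 proves that (2) excludes spurious local maxima, and treats overcomplete factors. Section 4 derives almost sure convergence for generic $C$. Section 5 proves sharpness, and Section 6 concludes.

*Notation:* The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The superscripts $*$, $\mathsf H$ and $+$ denote conjugation, conjugate transposition and pseudo-inversion. We use the real scalar product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(Y^{\mathsf H}X)$, its norm $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$. For a unit vector $u$, $\Pi_u=I-uu^{\mathsf H}$, and $x\perp u$ means $u^{\mathsf H}x=0$. The entrywise product is $\circ$. The spectral condition number $\kappa(B)$ is infinite if $B$ lacks full column rank. We put
$$\delta(t)=\frac{t^2-1}{t^2+1},\qquad\delta(\infty)=1,\qquad\delta_B=\delta(\kappa(B)).$$
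"Null" and "almost every" refer to Lebesgue measure.

## 2. The CAPD algorithm and its critical points

Let $A\in\mathbb K^{I\times R}$, $B\in\mathbb K^{J\times R}$ and $C\in\mathbb K^{K\times R}$, with $A^{\mathsf H}A=I$ and $J,K\ge2$. Consider the tensor $\mathcal T=\sum_r a_r\otimes b_r^*\otimes c_r$, where the conjugation only simplifies later formulas. We assume that the matrices $b_rc_r^{\mathsf H}$ are linearly independent.

The mode-1 unfolding $T$ satisfies $T^{\mathsf H}=\sum_r\operatorname{vec}(b_rc_r^{\mathsf H})a_r^{\mathsf H}$. In matrix form, the two sets used by CAPD are therefore

$$\mathcal M=\{B\Lambda C^{\mathsf H}:\Lambda\text{ diagonal}\},\qquad \mathcal N=\{uv^{\mathsf H}:\|u\|=\|v\|=1\}.$$

The set $\pi_{\mathcal N}(X)$ consists of the maximizers of $\langle X,\cdot\rangle$ on $\mathcal N$, which are given by the dominant singular pairs of $X$.

CAPD draws vectors $b^{(0)},c^{(0)}$ and runs (1) from the normalization $Z_0$ of $b^{(0)}c^{(0)\mathsf H}$. Suppose the limit $X$ is a nonzero multiple of $b_rc_r^{\mathsf H}$, and let $\hat a=T^{\mathsf H+}\operatorname{vec}(X)$. Then $\hat a\operatorname{vec}(X)^{\mathsf H}/\|\hat a\|^2$ is exactly the $r$-th term of $T$. (Under the normalization of [1], $\|\hat a\|=1$.) This term is subtracted and the procedure is repeated.

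We say that CAPD *succeeds* if every loop converges to a nonzero multiple of a remaining $b_rc_r^{\mathsf H}$. A *random initialization* draws the pairs $(b^{(0)},c^{(0)})$ of the successive loops independently, from a law with a density.

A critical point $Z$ of $f$ on $\mathcal N$ is *spurious* if $0<f(Z)<1$. The following optimality conditions are the two-factor form of [8, Proposition 3].

**Lemma 2.1.** *Let $Z=uv^{\mathsf H}$ be a spurious critical point, $\varphi=f(Z)$ and $s=1/\varphi-1>0$. Then*

$$\pi_{\mathcal M}(Z)=\varphi(Z+E),\qquad Ev=0,\qquad u^{\mathsf H}E=0,\qquad\|E\|^2=s,\qquad sZ-E\perp\mathcal M. \tag{3}$$

*For $x\perp u$ and $y\perp v$, let $Z(t)$ be the normalization of $(u+tx)(v+ty)^{\mathsf H}$. Then $f(Z(t))=\varphi+t^2Q(x,y)+O(t^3)$, where*

$$Q(x,y)=\|\pi_{\mathcal M}(xv^{\mathsf H}+uy^{\mathsf H})\|^2-\varphi\left(\|x\|^2+\|y\|^2-2\operatorname{Re}x^{\mathsf H}Ey\right). \tag{4}$$

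*Proof.* Let $X=\pi_{\mathcal M}(Z)$, so that $u^{\mathsf H}Xv=\|X\|^2=\varphi$. Criticality means that $X$ is orthogonal to all the matrices $xv^{\mathsf H}+uy^{\mathsf H}$ above. Hence $Xv=\varphi u$ and $u^{\mathsf H}X=\varphi v^{\mathsf H}$. With $E=X/\varphi-Z$, we get $\varphi=\varphi^2(1+\|E\|^2)$ and $Z-X=\varphi(sZ-E)$, which proves (3). Formula (4) follows by expanding $\|\pi_{\mathcal M}((u+tx)(v+ty)^{\mathsf H})\|^2$ and dividing by $(1+t^2\|x\|^2)(1+t^2\|y\|^2)$. ∎

**Definition 2.2.** A *trap* is a spurious critical point at which $Q(x,y)\le0$ for all $x\perp u$ and $y\perp v$.

Every non-global local maximum of $f$ is a trap. Its value cannot be zero, because $f$ is a nonzero analytic function on a connected manifold.

## 3. Conditioning of the factors and traps

We show that, at a trap, each component seen by both $u$ and $v$ defines a point of a fixed convex set. A suitable average of these points is then bounded by the two condition numbers.

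### 3.1. The threshold

Define

$$\mathcal D=\{(t_1,t_2)\in(1,\infty)^2:(t_1^2-1)(t_2^2-1)>4\}.$$

This set is convex, since $\log(t^2-1)=\log(t-1)+\log(t+1)$ is concave. Its defining inequality is equivalent to $\delta(t_1)+\delta(t_2)>1$.

**Lemma 3.1.** *Let $uv^{\mathsf H}$ be a trap, and let $bc^{\mathsf H}\in\mathcal M$ with $u^{\mathsf H}b\ne0$ and $v^{\mathsf H}c\neq0$. Then*

$$\frac1{\sqrt s}\left(\frac{\|\Pi_vc\|}{|v^{\mathsf H}c|},\ \frac{\|\Pi_ub\|}{|u^{\mathsf H}b|}\right)\in\mathcal D. \tag{5}$$

*Proof.* Rescale so that $b=u+b'$ and $c=v+c'$, with $b'\perp u$ and $c'\perp v$. The last relation of (3) gives $b'^{\mathsf H}Ec'=s$. In particular, $g=\|b'\|^2$ and $h=\|c'\|^2$ are positive. Put
$$\xi=s/g,\qquad\eta=s/h,\qquad n=g+h+2s.$$

The matrix
$$Y=bc^{\mathsf H}-(Z+E)=b'v^{\mathsf H}+uc'^{\mathsf H}+(b'c'^{\mathsf H}-E)$$
lies in $\mathcal M$. Its three terms are orthogonal, so $\|Y\|^2=g+h+gh-s$.

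Take $x=(1+\xi)b'$ and $y=(1+\eta)c'$. Then $\langle Y,xv^{\mathsf H}+uy^{\mathsf H}\rangle=n$, so the first term of (4) is at least $n^2/\|Y\|^2$. Moreover,
$$\|x\|^2+\|y\|^2-2\operatorname{Re}x^{\mathsf H}Ey=(1+\xi)(g-s\eta)+(1+\eta)(h-s\xi)=(1-\xi\eta)n.$$
Hence $Q(x,y)\le0$ implies
$$(1+s)n\le(1-\xi\eta)(g+h-s+gh).$$

This forces $0<1-\xi\eta<1$. Since $g+h-s<n$, we obtain $sn<(1-\xi\eta)gh$. Dividing by $gh$ gives $\xi+\eta+3\xi\eta<1$. Thus $\xi,\eta<1$ and $(1/\eta-1)(1/\xi-1)>4$, which is (5). ∎

We will only need lower bounds for $B$ and $C$ on matrices of a special form.

**Definition 3.2.** Let $\nu_B$ and $\nu_C$ be the largest numbers such that
$$\|B\Lambda C^{\mathsf H}\Pi_v\|\ge\nu_B\|\Lambda C^{\mathsf H}\Pi_v\|,\qquad \|\Pi_uB\Lambda C^{\mathsf H}\|\ge\nu_C\|\Pi_uB\Lambda\|$$
for all diagonal $\Lambda$ and all unit vectors $u,v$. The *restricted condition numbers* are $\tilde\kappa_B=\|B\|_2/\nu_B$ and $\tilde\kappa_C=\|C\|_2/\nu_C$.

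Clearly $1\le\tilde\kappa_B\le\kappa(B)$, and likewise for $C$.

**Theorem 3.3.** *If*
$$\delta(\tilde\kappa_B)+\delta(\tilde\kappa_C)\le1, \tag{6}$$
*then $f$ has no trap. In particular, $f$ has no trap if $\delta_B+\delta_C\le1$.*

*Proof.* Suppose that $Z=uv^{\mathsf H}$ is a trap, and write $Z+E=B\Lambda C^{\mathsf H}$ with $\Lambda=\operatorname{diag}(\lambda_r)$. The weights $m_r=|\lambda_r|\,|u^{\mathsf H}b_r|\,|v^{\mathsf H}c_r|$ satisfy
$$\sum_rm_r\ge|u^{\mathsf H}(Z+E)v|=1.$$

For each $r$ with $m_r>0$, Lemma 3.1 applied to $b_rc_r^{\mathsf H}$ gives a point of $\mathcal D$. Let $(t_1,t_2)\in\mathcal D$ be the average of these points, with weights proportional to $m_r$. By the Cauchy–Schwarz inequality,
$$t_1\le\frac1{\sqrt s}\sum_r|u^{\mathsf H}b_r|\,|\lambda_r|\,\|\Pi_vc_r\|\le\frac{\|B\|_2\,\|\Lambda C^{\mathsf H}\Pi_v\|}{\sqrt s}.$$

Now $B\Lambda C^{\mathsf H}\Pi_v=E$ has norm $\sqrt s$, so $t_1\le\tilde\kappa_B$. In the same way, $t_2\le\tilde\kappa_C$. Since $\delta$ is increasing and $\delta(t_1)+\delta(t_2)>1$, this contradicts (6). ∎

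**Remark 1.** Rescaling the columns of $B$ and $C$ does not change $\mathcal M$, so the most favourable scaling may be used. In particular, if $B$ has orthogonal columns, there is no trap for any $C$.

### 3.2. Factors with more columns than rows

The restricted condition numbers can be finite even when $R>\max(J,K)$. In this subsection, all columns have unit norm. The *coherence* of $B$ is $\max_{i\ne j}|b_i^{\mathsf H}b_j|$. We denote by $\gamma\le1$ the least eigenvalue of the Gram matrix of the $b_rc_r^{\mathsf H}$.

**Proposition 3.4.** *Let $\|B\|_2^2\le\alpha$ and $\|C\|_2^2\le\beta$, and let $B$ have coherence at most $\varepsilon>0$. Then*
$$\nu_B^2\ge1-(\alpha-1)(2\beta-1)\qquad\text{and}\qquad\nu_B^2\ge\gamma-5\beta\sqrt\varepsilon.$$
*The same bounds hold with the two factors exchanged.*

*Proof.* Fix $v$ and $\Lambda$, and discard the indices with $\Pi_vc_i=0$. Put $\hat c_i=\Pi_vc_i/\|\Pi_vc_i\|$ and $w_i=\lambda_i\|\Pi_vc_i\|$. With $G_{ij}=b_i^{\mathsf H}b_j$ and $H_{ij}=\hat c_j^{\mathsf H}\hat c_i$, we must bound $w^{\mathsf H}(G\circ H)w$ from below when $\|w\|=1$.

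For a unit vector $y\perp v$, we have $|c_i^{\mathsf H}y|^2+|c_i^{\mathsf H}v|^2\le1$. Therefore
$$|\hat c_i^{\mathsf H}y|^2=\frac{|c_i^{\mathsf H}y|^2}{1-|c_i^{\mathsf H}v|^2}\le|c_i^{\mathsf H}y|^2+|c_i^{\mathsf H}v|^2.$$
Summing over $i$ gives $\sum_i|\hat c_i^{\mathsf H}y|^2\le2\beta$, and so $\|H\|_2\le2\beta$. By the Schur product theorem, $(\alpha I-G)\circ(2\beta I-H)\succeq0$. Since $G$ and $H$ have unit diagonals, this is the first bound.

For the second bound, we may assume $\gamma>5\beta\sqrt\varepsilon$, which implies $\varepsilon<1$. Let $\mathcal L=\{i:|c_i^{\mathsf H}v|^2>\varepsilon\}$, so that $|\mathcal L|\le\beta/\varepsilon$. The diagonal terms of $w^{\mathsf H}(G\circ H)w$ sum to 1. The off-diagonal terms with an index in $\mathcal L$ have total modulus at most
$$2\varepsilon\sum_{i\in\mathcal L}|w_i|\sum_j|H_{ij}||w_j|\le2\varepsilon\sqrt{|\mathcal L|}\sqrt{2\beta}\le2\sqrt2\,\beta\sqrt\varepsilon.$$

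The remaining terms sum to
$$\sum_{\substack{i\ne j\\ i,j\notin\mathcal L}}\lambda_i^*\lambda_jG_{ij}\left(c_j^{\mathsf H}c_i-c_j^{\mathsf H}vv^{\mathsf H}c_i\right)\ge-(1-\gamma+\varepsilon\beta)\sum_{i\notin\mathcal L}|\lambda_i|^2.$$
Here the first part is bounded using the definition of $\gamma$, and the second using Cauchy–Schwarz. As $\sum_{i\notin\mathcal L}|\lambda_i|^2\le1/(1-\varepsilon)$, the total is at least
$$\frac{\gamma-\varepsilon(1+\beta)}{1-\varepsilon}-2\sqrt2\,\beta\sqrt\varepsilon\ge\gamma-5\beta\sqrt\varepsilon.\qquad∎$$

**Corollary 3.5.** *Let $\alpha,\beta\ge1$ with $(\alpha-1)(\beta-1)<4$. There is $\varepsilon>0$, depending only on $\alpha$ and $\beta$, with the following property. If $B$ and $C$ have unit columns, $\|B\|_2^2\le\alpha$, $\|C\|_2^2\le\beta$, both coherences are at most $\varepsilon$, and $\gamma\ge1-\varepsilon$, then $f$ has no trap.*

*Proof.* Proposition 3.4 gives upper bounds on $\tilde\kappa_B^2$ and $\tilde\kappa_C^2$ that tend to $\alpha$ and $\beta$ as $\varepsilon\to0$. Apply Theorem 3.3. ∎

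For tight frames with $J=K$, the condition on $\alpha$ and $\beta$ reads $R<3J$.

**Remark 2.** If $B=C$ is real and $u=v$, the direction tested in Lemma 3.1 has $x=y$. Theorem 3.3 therefore also applies to the symmetric objective $u\mapsto f(uu^{\mathsf T})$ of [8]. The first bound of Proposition 3.4 gives (6) when $\alpha=\beta=4/3$, which contains the range $\|B\|_2^2\le61/60$ quoted in Section 1.

## 4. Convergence study

The absence of traps does not by itself give convergence from almost every start. The map $\Phi=\pi_{\mathcal M}\pi_{\mathcal N}$ can be multivalued where the dominant singular value is repeated, and it is not invertible. We deal with these points in three lemmas. The first follows the standard Łojasiewicz argument [11]. The overall strategy for avoiding saddle points is that of [12].

**Lemma 4.1.** *If $X_0\ne0$, then $f(Z_k)$ is nondecreasing and $X_k$ converges. The limit is $X=\pi_{\mathcal M}(Z)$ for a critical point $Z$ with $f(Z)>0$ and $Z\in\pi_{\mathcal N}(X)$.*

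*Proof.* Put $f_k=f(Z_k)$ and $d_k=\|X_k-X_{k-1}\|$. Since $\langle X_k,X_{k+1}\rangle=\langle X_k,Z_{k+1}\rangle\ge f_k$, we have $f_{k+1}-f_k\ge d_{k+1}^2$. Since $X_{k-1}$ is normal to $\mathcal N$ at $Z_k$, we also have $\|\operatorname{grad}f(Z_k)\|\le2d_k$.

Let $f_\infty=\lim f_k$. If this value is reached, $X_k$ is eventually constant. Otherwise, the Łojasiewicz inequality on the compact analytic manifold $\mathcal N$ gives $c>0$ and $\theta\in(0,1)$ such that $(f_\infty-f_k)^\theta\le c\,d_k$ for large $k$. With $\rho_k=(f_\infty-f_k)^{1-\theta}$, concavity yields
$$2d_{k+1}\le d_k+\frac{d_{k+1}^2}{d_k}\le d_k+\frac{c}{1-\theta}(\rho_k-\rho_{k+1}).$$
Hence $\sum d_k<\infty$. Any cluster point $Z$ of $(Z_k)$ has the stated properties. ∎

**Lemma 4.2.** *Let $B$ have full column rank. For almost every $C$, no spurious critical point has $\|E\|_2=1$.*

*Proof.* Write $f_C$ to show the dependence on $C$. The exceptional set of matrices $C$ is semialgebraic. Suppose it is not null. By semialgebraic choice and generic smoothness [13], on some open set there is a $C^1$ map $C\mapsto Z(C)$ that selects a spurious critical point with $\|E\|_2=1$.

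We first claim that, for any $C^1$ selection $Z(C)$ of spurious critical points, the value function $\varphi(C)=f_C(Z(C))$ determines $\|E\|_2$. Replace $C$ by $(I+\tau S)C$ with $S$ Hermitian, which replaces $\mathcal M$ by $\mathcal M(I+\tau S)$. We have
$$f_C(Z)=\max_{Y\in\mathcal M}\left(2\langle Y,Z\rangle-\|Y\|^2\right),$$
with unique maximizer $X=\pi_{\mathcal M}(Z)$. By optimality of $X$ and criticality of $Z$, their variations do not contribute to first order. Using (3), the derivative of $\varphi$ at $\tau=0$ is
$$2\langle XS,Z-X\rangle=2\varphi^2\operatorname{tr}\left((s\,vv^{\mathsf H}-E^{\mathsf H}E)S\right).$$
Thus $\varphi$ determines $s\,vv^{\mathsf H}-E^{\mathsf H}E$, whose least eigenvalue is $-\|E\|_2^2$. This proves the claim.

Next, for $t>0$ and $Z(C)=uv^{\mathsf H}$, put $D_t=vv^{\mathsf H}+t\Pi_v$ and $\Psi_t(C)=D_tC$. The subspace associated with $\Psi_t(C)$ is $\mathcal MD_t$. It contains $Z+tE$. It is orthogonal to $t^2sZ-tE$, because $(t^2sZ-tE)D_t=t^2(sZ-E)\perp\mathcal M$. These two matrices sum to $(1+t^2s)Z$, so
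$$\pi_{\mathcal MD_t}(Z)=\frac{Z+tE}{1+t^2s}.$$
Hence $Z(C)$ is a spurious critical point for $\Psi_t(C)$, with $E$ replaced by $tE$.

Since $\Psi_1$ is the identity, the implicit function theorem gives an open set on which $W_t=Z\circ\Psi_t^{-1}$ is defined for $t$ near 1, and is $C^1$ in $(t,C)$. For fixed $C$, the number $f_C(W_t(C))$ is continuous in $t$ and belongs to the finite set of critical values of $f_C$. It is therefore independent of $t$. By the claim, the norm $\|E\|_2$ attached to $W_t(C)$ is also independent of $t$. But this norm equals $t$, a contradiction. ∎

Below, a *cone* is a set invariant under positive scaling. Let $\mathcal M_0$ be the open cone of nonzero $X\in\mathcal M$ whose dominant singular value is simple, with right singular vector $v$ satisfying $c_r^{\mathsf H}v\ne0$ for all $r$.

**Lemma 4.3.** *Let $B$ have full column rank. For almost every $C$, the set $\mathcal M\setminus\mathcal M_0$ is null in $\mathcal M$, and the preimage under $\Phi|_{\mathcal M_0}$ of a null cone is a null cone.*

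*Proof.* Fix an invertible diagonal $\Lambda$. The map $C\mapsto X=B\Lambda C^{\mathsf H}$ is a linear bijection onto the matrices with columns in the range of $B$. Almost every such matrix has a simple dominant singular value, with left singular vector $u$ such that $B^+u$ has no zero entry. Since $\Lambda C^{\mathsf H}v=\|X\|_2B^+u$, it lies in $\mathcal M_0$. Fubini's theorem gives the first assertion.

On $\mathcal M_0$, the spectral norm is analytic with gradient $\Phi$. Hence $\tilde\Phi(X)=\|X\|_2\Phi(X)$ is the gradient of $\frac12\|X\|_2^2$. We have $\|X+tY\|_2^2\ge\|(X+tY)v\|^2$, with equality at $t=0$. It follows that
$$\langle \mathrm d\tilde\Phi(X)Y,Y\rangle\ge\|Yv\|^2.$$
The right side is positive for $0\ne Y\in\mathcal M$, because $B$ is injective and all $c_r^{\mathsf H}v$ are nonzero. So $\tilde\Phi$ is a local diffeomorphism, and its preimages of null sets are null. Finally, a cone has the same preimage under $\Phi$ and $\tilde\Phi$, and this preimage is a cone. ∎

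### 4.1. Convergence under the conditioning bound

Condition (2) forces at least one factor to have full column rank. By symmetry, we take it to be $B$.

**Theorem 4.4.** *For every $B$ of full column rank, there is a null set of matrices $C$ outside which the following holds. If (6) is satisfied, in particular if $\delta_B+\delta_C\le1$, then randomly initialized CAPD succeeds with probability one.*

*Proof.* We exclude the matrices $C$ with two collinear columns. We also exclude the null sets of Lemmas 4.2 and 4.3, for every subset of the columns. Deleting corresponding columns of $B$ and $C$ preserves (6), so it suffices to treat the first loop.

Let $X$ and $Z$ be as in Lemma 4.1. If $f(Z)=1$, then $X=Z=B\Lambda C^{\mathsf H}$ has rank 1. Hence $\Lambda C^{\mathsf H}$ has rank 1, and $\Lambda$ has a single nonzero entry, as required.

Otherwise $Z$ is spurious, and we call $X$ a bad limit. Since $Z\in\pi_{\mathcal N}(X)$, we have $\|E\|_2\le1$, and Lemma 4.2 makes this inequality strict. So $\Phi$ is analytic near $X$ and fixes $X$. Its derivative $L$ at $X$ is the Hessian of a norm, hence symmetric and positive semidefinite.

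Consider $\psi(Y)=\|Y\|_2-\frac12\|Y\|^2$ on $\mathcal M$. At $X$, its gradient vanishes and its Hessian is $L-I$. For $W\in\mathcal N$ we have $\psi(\pi_{\mathcal M}W)\ge\frac12f(W)$, with equality at $W=Z$. By Theorem 3.3, $f$ increases to second order along some curve through $Z$. Therefore $L$ has an eigenvalue greater than 1.

Split $\mathcal M=\mathcal M_+\oplus\mathcal M_-$ spectrally, with $L\succeq(1+3\epsilon)I$ on $\mathcal M_+\neq0$ for some $\epsilon>0$, and $0\preceq L\preceq I$ on $\mathcal M_-$. Choose an open ball $U$ around $X$ on which $\Phi-L$ is $\epsilon/2$-Lipschitz. If the difference $\Delta$ of two points of $U$ satisfies $\|\Delta_+\|\ge\|\Delta_-\|$, then the difference $\Delta'$ of their images satisfies
$$\|\Delta'_+\|\ge(1+2\epsilon)\|\Delta_+\|,\qquad\|\Delta'_-\|\le(1+\epsilon)\|\Delta_+\|.$$

Let $\mathcal S_U$ be the set of points whose whole orbit stays in $U$. Iterating these inequalities shows that distinct points of $\mathcal S_U$ satisfy $\|\Delta_+\|<\|\Delta_-\|$. Thus $\mathcal S_U$ lies in a Lipschitz graph over $\mathcal M_-$, and is null. Since $\Phi(tY)=\Phi(Y)$ for $t>0$, the cone generated by $\mathcal S_U$ is the union of its rational dilates. This cone is also null.

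Countably many such balls cover all bad limits. Let $\mathcal B_0$ be the union of the corresponding cones and of $\mathcal M\setminus\mathcal M_0$. Put $\mathcal B_{k+1}=\mathcal M_0\cap\Phi^{-1}(\mathcal B_k)$. By Lemma 4.3, $\mathcal B=\bigcup_k\mathcal B_k$ is a null cone. An orbit with a bad limit eventually stays in one of the balls, so it starts in $\mathcal B$.

Finally, almost surely $c_r^{\mathsf H}c^{(0)}\ne0$ for all $r$. The linear map $b\mapsto\pi_{\mathcal M}(bc^{(0)\mathsf H})$ is then onto $\mathcal M$, because its adjoint $Y\mapsto Yc^{(0)}$ is injective. Hence $X_0\notin\mathcal B$ almost surely. ∎

### 4.2. Convergence after a change of unfolding

The subspace $\mathcal M$ does not depend on $A$, so the projections in CAPD make no use of the orthogonal factor. Condition (2) suggests moving that factor into the subspace.

**Corollary 4.5.** *Let $A$ be semi-unitary and let $B$ have full column rank. Run (1) on the span of the slices $\mathcal T(:,j,:)$, and deflate $T$ by $\hat a\hat a^{\mathsf H}T$, where $\hat a$ is the dominant left singular vector of the limit. For almost every $C$, this algorithm, randomly initialized, recovers all the terms of $\mathcal T$ with probability one.*

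*Proof.* Since $B$ has full column rank, the slices span the same space as the matrices $a_rc_r^{\mathsf T}$. This is the subspace associated with the pair $(A,C^*)$. As $\delta_A=0$, condition (2) holds, and Theorem 4.4 applies to each loop. Thus $\hat a$ equals some $a_r$ up to a phase, and $\hat a\hat a^{\mathsf H}T$ is exactly the $r$-th term. ∎

All four formats tested in [1] satisfy $R\le J$, so generic factors of those sizes are covered. Such tensors can also be decomposed algebraically; see [14]. The corollary shows that alternating projections handle them as well, with no bound on the conditioning.

## 5. Sharpness

We now construct traps arbitrarily close to every point of the boundary of $\mathcal D$. Let $J=K=R\ge2$, $u=(1,\dots,1)^{\mathsf T}/\sqrt R$ and $P=uu^{\mathsf T}$. For $\mu_1,\mu_2\in(0,1)$, put

$$B=P+\mu_1\Pi_u,\qquad C=P+\mu_2\Pi_u, \tag{7}$$

so that $\kappa(B)=1/\mu_1$ and $\kappa(C)=1/\mu_2$.

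**Lemma 5.1.** *Let $(1/\mu_1,1/\mu_2)\in\mathcal D$. For all large $R$, and over either field, $P$ is a spurious critical point with $\|E\|_2<1$ at which $Q$ is negative definite.*

*Proof.* Simultaneous permutations of rows and columns fix $P$ and permute the basis $b_rc_r^{\mathsf H}$. So $\pi_{\mathcal M}(P)$ is a multiple of $BC^{\mathsf H}=P+\mu_1\mu_2\Pi_u$. It is nonzero because $\langle P,BC^{\mathsf H}\rangle=1$. Hence $P$ is a spurious critical point, with $E=\mu_1\mu_2\Pi_u$ and $s=(R-1)\mu_1^2\mu_2^2$.

The Gram matrix of the basis is $B^2\circ C^2$. It acts on $u^\perp$ as the scalar $d$ given by $Rd=\mu_1^2+\mu_2^2+(R-2)\mu_1^2\mu_2^2$. For $x,y\perp u$, the numbers $b_r^{\mathsf H}(xu^{\mathsf H}+uy^{\mathsf H})c_r$ form the vector $(\mu_1x+\mu_2y^*)/\sqrt R\in u^\perp$. The first term of (4) therefore equals $\|\mu_1x+\mu_2y^*\|^2/(Rd)$. With $\theta_R=(1+s)/(Rd)$, we get

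$$\frac{Q(x,y)}{\varphi}\le\theta_R(\mu_1\|x\|+\mu_2\|y\|)^2+2\mu_1\mu_2\|x\|\|y\|-\|x\|^2-\|y\|^2. \tag{8}$$

As $R\to\infty$, $\theta_R\to1$. The limiting quadratic form in $(\|x\|,\|y\|)$ is negative definite exactly when $(1-\mu_1^2)(1-\mu_2^2)>4\mu_1^2\mu_2^2$, which is the hypothesis. ∎

**Theorem 5.2.** *Let $\kappa_1,\kappa_2>1$ satisfy $\delta(\kappa_1)+\delta(\kappa_2)>1$. For every large $R$, there is a nonempty open set of pairs $B,C\in\mathbb K^{R\times R}$ with $\kappa(B)<\kappa_1$ and $\kappa(C)<\kappa_2$, for which $f$ has a trap and CAPD fails from a nonempty open set of initializations.*

*Proof.* Choose $(1/\mu_1,1/\mu_2)\in\mathcal D$ with $1/\mu_i<\kappa_i$, and take the factors (7). Let $\mathcal O=\{\omega P:\omega\in\mathbb K,\ |\omega|=1\}$. By Lemma 5.1, $\mathcal O$ has a compact neighbourhood $U_2$ in $\mathcal N$ on which $f<f(P)$ outside $\mathcal O$, and on which $\pi_{\mathcal M}(Z)$ has a simple dominant singular value.

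The map $\pi_{\mathcal N}\pi_{\mathcal M}$ is continuous on $U_2$ and fixes each point of $\mathcal O$. We can therefore choose compact neighbourhoods $U_0\subset U_1\subset\operatorname{int}U_2$ of $\mathcal O$ such that
$$\pi_{\mathcal N}\pi_{\mathcal M}(U_1)\subset\operatorname{int}U_2,\qquad\max_{U_2\setminus\operatorname{int}U_1}f<\min_{U_0}f,\qquad\max_{U_2}f<1.$$

These conditions persist under small perturbations of $B$ and $C$. They show that the maximum of $f$ on $U_2$ is attained in the interior, at a trap. Since $f(Z_k)$ is nondecreasing, an orbit starting in $U_0$ stays in $U_1$. Its limit satisfies $\|X\|^2\le\max_{U_2}f<1$, and is a spurious limit of rank at least 2 by Lemmas 4.1 and 2.1. ∎

For $\mu_1=\mu_2=1/\kappa$, the form in (8) is negative definite exactly when $R\ge5$ and $\kappa^2>3+8/(R-4)$. Table 1 lists some values, to be compared with the safe range $\kappa^2\le3$.

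| $R$ | 5 | 6 | 8 | 12 | 20 | 84 |
|---|---|---|---|---|---|---|
| Trap when $\kappa^2$ exceeds | 11 | 7 | 5 | 4 | 3.5 | 3.1 |

Table 1: Traps for the factors (7) with equal condition numbers.

**Remark 3.** Normalize the columns in (7) and let $R\to\infty$. Both coherences tend to 0, $\gamma$ tends to 1, and the squared spectral norms tend to $\mu_1^{-2}$ and $\mu_2^{-2}$. The constant 4 in Corollary 3.5 is therefore also optimal.

## 6. Conclusion

The inequality $\delta_B+\delta_C\le1$ is the best rank-independent condition on the two condition numbers that excludes traps in CAPD. When it holds, $B$ has full column rank and $C$ is generic, the algorithm succeeds almost surely from a random start. The same inequality shows that placing the semi-unitary factor inside the projected subspace, when the ranks allow it, removes all traps.

We have not determined the exact threshold at a fixed rank. It also remains open whether almost sure convergence holds for every $C$, and whether it holds under (6) when neither factor has full column rank.
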